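# Logarithmic and Minimax Regret for Adaptive Nonlinear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of adaptive control for incrementally stable nonlinear systems with matched uncertainty and bounded stochastic noise. Boffi, Tu and Slotine proved an $O(\sqrt{pT\log T})$ bound for $p$ unknown parameters and asked whether logarithmic regret is possible. We show that the answer depends on the smoothness of the nominal dynamics. If their Jacobian is Lipschitz, an efficient certainty equivalence controller attains regret $O(p\log T)$ along a single trajectory, without persistent excitation. If it is $\nu$-Hölder, the minimax regret is $\Theta\big(T^{(1-\nu)/2}(p\log T)^{(1+\nu)/2}\big)$, where $\nu=0$ means that no smoothness is assumed. An input delay of $k$ steps, which multiplied the earlier bound by $k$, adds only $O(\sqrt k\,p\log T+kp\log(k+1))$. For martingale difference noise, the term $\sqrt k\,p\log T$ is unavoidable.

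## 1 Introduction

An adaptive controller must regulate a system while it learns the part of the dynamics that is unknown. Classical theory shows that such controllers succeed asymptotically. Regret measures the total cost paid along the way, relative to an oracle that knew the dynamics from the start.

Boffi, Tu and Slotine (2021), henceforth BTS, gave the first regret bounds for stochastic nonlinear systems with matched uncertainty. They used incremental stability to bound control regret by the sum of the prediction errors. Online least-squares makes the sum of the *squared* errors logarithmic, so their argument yields $\widetilde O(\sqrt T)$. This loss is real. The oracle cancels the uncertainty but need not minimize the cost, so prediction errors affect the cost at first order.

In this work, we add this first-order effect to the objective of the estimator. The effect is linear in the parameters, and a sensitivity recursion computes it online. The remaining part of the regret is of higher order and is paid for by the curvature of the least-squares loss. We call the resulting method *composite least-squares*.

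We prove upper and lower bounds. For a fixed number of parameters, they compare with those of BTS as follows.

| Jacobian | Delay | BTS | This work |
|---|---|---|---|
| Lipschitz | none | $O(\sqrt{T\log T})$ | $\Theta(\log T)$ |
| $\nu$-Hölder | none | $O(\sqrt{T\log T})$ | $\Theta(T^{(1-\nu)/2}\log^{(1+\nu)/2}T)$ |
| Lipschitz | $k$ | $O(k\sqrt{T\log T})$ | $\Theta(\sqrt k\log T)+O(k\log(k+1))$ |
| no assumption | $k\ll T^{1/4}$ | $O(k\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T})$ |

We also remove the persistence of excitation condition from the result of BTS on input-to-state stable systems, which they left open, and make that bound logarithmic.

## 2 Related Work

The closest work is BTS, whose model, comparator and stability assumption we adopt. To our knowledge, theirs are the best previous control regret bounds for this stochastic problem. In the noiseless case, Karapetyan et al. (2024) obtain finite regret under an excitation condition. Boveiri and Mohajerin Esfahani (2026) and Li (2026) treat high-dimensional and nonlinearly parameterized models, respectively, and measure regret by the cumulative squared prediction error.

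Logarithmic regret is classical for minimum variance control, where prediction regret and control regret coincide (Lai, 1986; Guo, 1995). Polylogarithmic rates also hold for known linear systems with strongly convex costs (Agarwal et al., 2019; Simchowitz, 2020), and for unknown linear systems whose optimal controller is identifiable (Liu, 2026; Vignola et al., 2026). For nonlinear systems, Wang et al. (2025) prove polylogarithmic regret in an episodic setting, assuming that the optimal policy is persistently exciting. Their parameterization is more general than ours. Our bounds need neither resets nor excitation.

Our algorithm draws on three older ideas. Composite adaptation (Slotine and Li, 1989) combines prediction error with tracking error. Cost-biased estimation (Kumar and Becker, 1982) tilts the likelihood toward parameters of low cost. Forward sensitivity recursions appear in real-time recurrent learning (Williams and Zipser, 1989) and in the M-GAPS algorithm of Lin et al. (2024), who prove local regret bounds for matched-disturbance systems.

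The analysis uses the be-the-leader inequality (Kalai and Vempala, 2005) and log-determinant potentials (Hazan et al., 2007). For general exp-concave losses with delay $k$, Qiu et al. (2025) obtain a logarithmic bound of order $kp\log T$. Our $\sqrt k$ dependence exploits the martingale structure of the noise. The lower bounds use Assouad's method (Tsybakov, 2009).

## 3 Problem Statement

We consider the system
$$x_{t+1}=f(x_t,t)+B(x_t,t)\big(u_{t-k}-Y(x_t,t)\alpha\big)+w_t, \tag{3.1}$$
with state $x_t\in\mathbb R^n$ and known delay $k\ge0$. The measurable maps $f,B,Y$ are known, and $f(0,t)=0$. The unknown $\alpha$ lies in $\mathcal C:=\{a\in\mathbb R^p:\|a\|\le D\}$. Inputs at negative times are zero. As in BTS, $Y$ is assumed to be state-independent when $k\ge1$.

For some filtration $(\mathcal F_t)$, the noise $w_t$ is $\mathcal F_{t+1}$-measurable, with $\mathbb E[w_t\mid\mathcal F_t]=0$ and $\|w_t\|\le W$. This includes the independent noise of BTS. The law of the noise is unknown to the controller.

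A certainty equivalence controller keeps an estimate $\hat\alpha_t\in\mathcal C$, with $\hat\alpha_t:=0$ for $t<0$. It plays $u_t=Y(x_t,t)\hat\alpha_t$ if $k=0$, and $u_t=Y(t+k)\hat\alpha_t$ otherwise. We write $x^a_t$ for the controlled trajectory. The comparator follows $x^c_{t+1}=f(x^c_t,t)+w_t$ from the same $x_0$, and
$$\mathsf{Regret}(T):=\mathbb E\sum_{t=0}^{T-1}\big(\|x^a_t\|^2-\|x^c_t\|^2\big).$$

We abbreviate
$$M_t:=B(x^a_t,t)Y(x^a_t,t),\qquad \tilde\alpha_t:=\hat\alpha_t-\alpha,\qquad e_t:=M_t\tilde\alpha_t,\qquad d_t:=M_t\tilde\alpha_{t-k}.$$
Thus $x^a_{t+1}=f(x^a_t,t)+d_t+w_t$. Unless otherwise marked, sums over $t$ run from $0$ to $T-1$.

### 3.1 Parameter Update Algorithm

After observing $x^a_{t+1}$, the controller can compute
$$\varphi_t:=f(x^a_t,t)+B(x^a_t,t)u_{t-k}-x^a_{t+1}=M_t\alpha-w_t.$$
It also maintains a *shadow state* $z_t$ and a *sensitivity* $S_t\in\mathbb R^{n\times p}$, starting from $z_0=x_0$ and $S_0=0$:
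$$z_{t+1}=f(z_t,t)+\Pi_W\big[x^a_{t+1}-f(x^a_t,t)\big],\qquad S_{t+1}=J_tS_t+M_t,\qquad J_t:=\frac{\partial f}{\partial x}(z_t,t).$$
Here $\Pi_W$ is the projection onto the ball of radius $W$. It ensures that $z_t$ is driven by an admissible noise sequence, so that the stability assumption below applies to it.

Given a gain $\eta\ge0$ and a bound $m\ge\sup_t\|M_t\|$, composite least-squares sets
$$\hat\alpha_t=\arg\min_{a\in\mathcal C}F_t(a),\qquad F_t(a):=\frac{m^2}{2}\|a\|^2+\frac12\sum_{s<t}\|M_sa-\varphi_s\|^2+\eta\sum_{s\le t}\langle 2S_s^{\mathsf T}z_s,a\rangle. \tag{3.2}$$
The function $F_t$ is a quadratic with Hessian $A_t:=m^2I+\sum_{s<t}M_s^{\mathsf T}M_s$. Each step therefore minimizes one convex quadratic over a ball, with memory independent of $t$. When $\eta=0$, neither $z_t$ nor $S_t$ is needed.

## 4 Regret Bounds for Composite Least-Squares

### 4.1 Incremental Stability and Smoothness

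Let $\beta,\gamma>0$ and $\rho\in(0,1)$. A system $g$ is $(\beta,\rho,\gamma)$-*exponentially incrementally input-to-state stable* (E-$\delta$ISS) if all trajectories $y_{t+1}=g(y_t,t)$ and $y'_{t+1}=g(y'_t,t)+v_t$ satisfy
$$\|y'_t-y_t\|\le\beta\rho^t\|y'_0-y_0\|+\gamma\sum_{s<t}\rho^{t-1-s}\|v_s\|.$$

**Assumption 4.1** (BTS, Assumption 5.5). For every sequence with $\sup_t\|w_t\|\le W$, the system $f(x,t)+w_t$ is $(\beta,\rho,\gamma)$-E-$\delta$ISS. Moreover, $\|B(x,t)\|\le M$ and $\|Y(x,t)\|\le M$ for all $x,t$.

We set
$$m:=M^2,\quad R:=2mD+W,\quad B_x:=\beta\|x_0\|+\frac{\gamma R}{1-\rho},\quad G:=\frac{2B_x\gamma}{1-\rho},\quad \Lambda_T:=2+2p\log(1+T).$$

Our upper bounds use only one consequence of stability. Let $\|w_t\|\le W$ and $\|v_t\|\le2mD$. Then the trajectories $y_{t+1}=f(y_t,t)+w_t$ and $y'_{t+1}=f(y'_t,t)+w_t+v_t$ started at $x_0$ obey
$$\|y'_t-y_t\|\le\gamma\sum_{s<t}\rho^{t-1-s}\|v_s\|,\qquad \|y_t\|,\|y'_t\|\le B_x. \tag{4.1}$$
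The norm bounds follow by comparison with the zero trajectory of $f$.

**Assumption 4.2** (smoothness of order $\nu\in[0,1]$). If $\nu>0$, each $f(\cdot,t)$ is continuously differentiable, and
$$\Big\|\frac{\partial f}{\partial x}(x,t)-\frac{\partial f}{\partial x}(y,t)\Big\|\le L\|x-y\|^\nu\qquad\text{whenever }\|x\|,\|y\|\le B_x.$$
If $\nu=0$, nothing is assumed.

### 4.2 Main Results

For $s<t$, let $\Phi_{t,s}:=J_{t-1}\cdots J_{s+1}$, with $\Phi_{s+1,s}=I$. Define
$$g_{t,s}:=2\Phi_{t,s}^{\mathsf T}z_t,\qquad q_s:=\sum_{t=s+1}^{T-1}g_{t,s},\qquad H:=\big(GL+(2B_x)^{1-\nu}\big)\Big(\frac{\gamma}{1-\rho}\Big)^{1+\nu}.$$
The costate $q_s$ is the first-order effect of a disturbance at time $s$ on the later cost. Our first lemma isolates this effect.

**Lemma 4.3.** *Let Assumptions 4.1 and 4.2 hold with $\nu>0$. For any estimates in $\mathcal C$ and any noise realization, we have $\|g_{t,s}\|\le G(1-\rho)\rho^{t-1-s}$, hence $\|q_s\|\le G$, and*
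$$\sum_t\big(\|x^a_t\|^2-\|x^c_t\|^2\big)\le\sum_t\langle q_t,d_t\rangle+H\sum_t\|d_t\|^{1+\nu}.$$

Although the costates depend on the future, the update (3.2) controls the first-order term together with the prediction error.

**Lemma 4.4.** *Let Assumptions 4.1 and 4.2 hold, with $\eta=0$ if $\nu=0$. For any noise realization, the update (3.2) satisfies*
$$\sum_t\Big(\frac12\|e_t\|^2+\eta\langle q_t,e_t\rangle+\langle w_t,e_t\rangle\Big)\le E_T:=\frac{m^2D^2}{2}+\frac{(R+\eta G)^2}{1-\rho}\Lambda_T.$$

When $\nu=1$, the quadratic term of Lemma 4.4 absorbs the remainder in Lemma 4.3. This gives logarithmic regret.

**Theorem 4.5.** *Let $k=0$, and let Assumptions 4.1 and 4.2 hold with $\nu=1$. With $\eta=1/(4H)$, the update (3.2) satisfies, for all $T\ge1$,*
$$\mathsf{Regret}(T)+H\sum_t\mathbb E\|e_t\|^2\le4HE_T=O\big(p\log(1+T)\big).$$
*Moreover, with probability at least $1-\delta$, simultaneously for all $T\ge1$,*
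$$\sum_t\big(\|x^a_t\|^2-\|x^c_t\|^2\big)\le4H\big(E_T+2W^2\log(1/\delta)\big).$$

The estimate is deliberately biased and need not converge to $\alpha$. By the first inequality, the cumulative prediction error can exceed $4E_T$ only when the controller outperforms the oracle.

A sharper analysis of the algorithm of BTS could not give Theorem 4.5. Their online Newton update, with a fixed $\lambda>0$ and $V_t:=\lambda I+\sum_{s\le t}M_s^{\mathsf T}M_s$, projects $\hat\alpha_t-V_t^{-1}M_t^{\mathsf T}(e_t+w_t)$ onto $\mathcal C$ in the $V_t$-norm.

**Proposition 4.6.** *There is a system satisfying Assumption 4.1, with $k=0$, linear $f$, smooth $B,Y$ and i.i.d. noise, on which the online Newton update has regret $\Omega(\sqrt T)$.*

### 4.3 Hölder Dynamics and Input Delay Results

The next theorem covers every order of smoothness and every delay.

**Theorem 4.7.** *Let Assumptions 4.1 and 4.2 hold, and let $k\ge0$ and $T\ge1$. Set $\eta=0$ if $\nu=0$. Otherwise set*
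$$\eta^{-1}=4H(T/\Lambda_T)^{(1-\nu)/2}+G+2H(2mD)^\nu+\sqrt{k+1}.$$
*Then the update (3.2) satisfies*
$$\mathsf{Regret}(T)\le C\Big(T^{\frac{1-\nu}2}\Lambda_T^{\frac{1+\nu}2}+\sqrt{k+1}\,\Lambda_T+kp\log(k+1)\Big),$$
*where $C$ depends only on $\beta,\rho,\gamma,M,D,W,L$ and $\|x_0\|$.*

The gain does not depend on the horizon when $\nu\in\{0,1\}$.

The case $\nu=0$ uses no hypothesis beyond those of BTS. Their Theorem 5.10 gives $O(k\sqrt{pT\log T})$, and tuning its regularizer still leaves a term of order $\sqrt{kT}$. In Theorem 4.7, the delay does not multiply any power of $T$.

The theorem extends to nonconvex costs $c_t(x)$ that are revealed at time $t$, provided their gradients are uniformly bounded and $\nu$-Hölder on the ball of radius $B_x$. One replaces $2z_t$ by $\nabla c_t(z_t)$ throughout. Inequality (A.1) then holds with a different constant, and only $G$ and $H$ change.

### 4.4 Is Smoothness Necessary?

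The following lower bounds apply to all causal controllers, including randomized ones and those with unbounded inputs.

**Theorem 4.8.** *There are absolute constants $c,\beta,\gamma,L>0$ with the following property. Let $\nu\in[0,1]$, $p\ge1$, $k\ge0$ and $T\ge\max\{2^{17},(p+k)^4\}$. Each statement below holds for some system $(f,B,Y)$ satisfying Assumptions 4.1 and 4.2, with $n\le5$, $x_0=0$, $\rho=1/2$, $D=1$, $M=2$ and $W=3$.*

*(a) For every controller, there are $\alpha\in\mathcal C$ and an independent zero-mean noise sequence for which*
$$\mathsf{Regret}(T)\ge c\,T^{\frac{1-\nu}2}(p\log T)^{\frac{1+\nu}2}.$$

*(b) If $k\ge1$, then for every controller, there are $\alpha\in\mathcal C$ and a martingale difference noise sequence for which*
$$\mathsf{Regret}(T)\ge c\sqrt k\,p\log T.$$

Hence Theorem 4.7 is minimax optimal up to its last term, which does not depend on $T$ and vanishes when $k=0$.

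Part (a) lies entirely within the model of BTS. At $\nu=0$, it shows that their undelayed bound cannot be improved under their assumptions, even by its logarithmic factor. Part (b) uses dependent noise, and we do not claim it for independent noise.

### 4.5 Is Incremental Stability Necessary?

An autonomous system $f$ is $(\beta,\rho,\gamma)$-E-ISS if every trajectory $y_{t+1}=f(y_t)+v_t$ satisfies
$$\|y_t\|\le\beta\rho^t\|y_0\|+\gamma\sum_{s<t}\rho^{t-1-s}\|v_s\|.$$
Under the hypotheses below *and* persistence of excitation, BTS (Appendix G) prove regret $O(\sqrt T\log T)$ with constant probability. Excitation turns out to be unnecessary.

**Theorem 4.9.** *Let $f$ be autonomous and $(\beta,\rho,\gamma)$-E-ISS with an $L$-Lipschitz Jacobian, and let $\|B\|,\|Y\|\le M$. Suppose that $J:=\frac{\partial f}{\partial x}(0)$ satisfies $\|J^t\|\le C_0\zeta^t$ for some $\zeta\in(0,1)$ and all $t\ge0$, and that*
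$$\kappa:=1-\zeta-\frac{C_0L\gamma W}{1-\rho}>0.$$
*Then (4.1) holds with the same $B_x$ and with $(\gamma,\rho)$ replaced by*
$$\gamma':=C_0\exp\Big(\frac{C_0L\beta B_x}{1-\rho}\Big),\qquad\rho':=e^{-\kappa}.$$
*Consequently, Theorems 4.5 and 4.7 hold with these constants and $\nu=1$.*

## 5 Conclusion and Future Work

The minimax regret of adaptive control with matched uncertainty ranges from $\sqrt{pT\log T}$ to $p\log T$ according to the smoothness of the nominal dynamics. One update rule attains the whole range.

Several questions remain. Our lower bounds let the noise law depend on $\alpha$, and for $\nu=0$ they use a discontinuous input matrix. A known noise law or a regular input matrix may permit faster rates for rough dynamics. We also do not know whether the factor $\sqrt k$ is needed for independent noise, or what the optimal horizon-independent term is. Finally, delays with a state-dependent $Y$ remain open.

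## References

- N. Agarwal, E. Hazan and K. Singh. Logarithmic regret for online control. *NeurIPS*, 2019.
- N. M. Boffi, S. Tu and J.-J. E. Slotine. Regret bounds for adaptive nonlinear control. *L4DC*, 2021. Numbering follows arXiv:2011.13101.
- M. Boveiri and P. Mohajerin Esfahani. Discrete-time adaptive control in high dimensions: near dimension-free performance via mirror descent. arXiv:2608.02256, 2026.
- L. Guo. Convergence and logarithm laws of self-tuning regulators. *Automatica*, 1995.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- A. Karapetyan, E. C. Balta, A. Tsiamis, A. Iannelli and J. Lygeros. On the regret of recursive methods for discrete-time adaptive control with matched uncertainty. arXiv:2404.02023, 2024.
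- P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*, 1982.
- T. L. Lai. Asymptotically efficient adaptive control in stochastic regression models. *Adv. Appl. Math.*, 1986.
- H. Li. Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182, 2026.
- Y. Lin, J. A. Preiss, F. Xie, E. Anand, S.-J. Chung, Y. Yue and A. Wierman. Online policy optimization in unknown nonlinear systems. arXiv:2404.13009, 2024.
- Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
- H. Qiu, E. Esposito and M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. arXiv:2506.07595, 2025.
- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*, 2020.
- J.-J. E. Slotine and W. Li. Composite adaptive control of robot manipulators. *Automatica*, 1989.
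- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- L. Vignola, M. Zeilinger and B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
- J. Wang, B. D. Lee, I. Ziemann and N. Matni. Logarithmic regret for nonlinear control. *L4DC*, 2025.
- R. J. Williams and D. Zipser. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation*, 1989.

## Appendix A: Omitted Proofs for Composite Least-Squares

Define $\sigma_t:=\|M_tA_t^{-1/2}\|$ and $\bar\sigma_t:=\sum_{s\le t}\rho^{t-s}\sigma_s$. Since $A_t$ is nondecreasing, for $s\le t$ we have
$$\|M_s^{\mathsf T}v\|_{A_t^{-1}}\le\sigma_s\|v\|,\qquad\|M_sa\|\le\sigma_s\|a\|_{A_t}.$$
We begin with a truncated form of the elliptical potential lemma.

**Proposition A.1.** *For every $\tau>0$,*
$$\sum_t(\sigma_t^2-\tau)_+\le2p\log(1+2/\tau).$$
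*In particular, $\sum_t\sigma_t^2\le\Lambda_T$ and $\sum_t\bar\sigma_t^2\le\Lambda_T/(1-\rho)^2$.*

*Proof.* Put $r:=2m^2/\tau$ and $h(x):=\log\frac{x}{x+r}$. The function $h$ is negative, increasing and concave, so $A\mapsto\operatorname{tr}h(A)$ is concave on positive definite matrices. We have $A_{t+1}\preceq2A_t$ and $A^{-1}\preceq r^{-1}I+h'(A)$. Therefore
$$\sigma_t^2\le2\|M_tA_{t+1}^{-1}M_t^{\mathsf T}\|\le\tau+2\operatorname{tr}\big(h'(A_{t+1})M_t^{\mathsf T}M_t\big)\le\tau+2\big(\operatorname{tr}h(A_{t+1})-\operatorname{tr}h(A_t)\big).$$
The increments of $\operatorname{tr}h(A_t)$ are nonnegative and sum to at most $-\operatorname{tr}h(A_0)=p\log(1+2/\tau)$. This proves the first claim. Taking $\tau=2/T$ gives the second, and Young's convolution inequality gives the third. ∎

The next fact is standard.

**Proposition A.2.** *Let $a,a'$ minimize convex quadratics $F,F'$ over $\mathcal C$, and let $F'$ have Hessian $A\succ0$. Then $\|a-a'\|_A\le\|\nabla(F'-F)(a)\|_{A^{-1}}$.*

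*Proof.* Optimality gives $\langle\nabla F'(a'),a-a'\rangle\ge0\ge\langle\nabla F(a),a-a'\rangle$. Hence
$$\|a-a'\|_A^2=\langle\nabla F'(a)-\nabla F'(a'),a-a'\rangle\le\langle\nabla(F'-F)(a),a-a'\rangle.$$
Now apply Cauchy–Schwarz. ∎

**Proof of Lemma 4.3.** The shadow state is driven by $\hat w_t:=\Pi_W[w_t+d_t]$. Since $\|w_t\|\le W$, the projection satisfies
$$\|\hat w_t-w_t\|\le\|d_t\|,\qquad\|w_t+d_t-\hat w_t\|\le\|d_t\|.$$
Apply (4.1) with base noise $w$, and again with base noise $\hat w$. The points $x^a_t,x^c_t,z_t$ lie in the ball of radius $B_x$, and their pairwise distances are at most
$$\bar d_t:=\gamma\sum_{s<t}\rho^{t-1-s}\|d_s\|.$$

Next, perturb the shadow trajectory by an input at the single time $s$, and let the size of this input tend to zero in (4.1). This gives $\|\Phi_{t,s}\|\le\gamma\rho^{t-1-s}$, and hence the bound on $g_{t,s}$.

Let $\tilde x_t:=x^a_t-x^c_t$. The segment from $x^c_t$ to $x^a_t$ lies within distance $\bar d_t$ of $z_t$. Assumption 4.2 therefore gives
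$$\tilde x_{t+1}=J_t\tilde x_t+d_t+r_t,\qquad\|r_t\|\le L\bar d_t^{\,1+\nu}.$$
Thus $\tilde x_t=\sum_{s<t}\Phi_{t,s}(d_s+r_s)$. For the cost,
$$\|x^a_t\|^2-\|x^c_t\|^2=2\langle z_t,\tilde x_t\rangle+\|x^a_t-z_t\|^2-\|x^c_t-z_t\|^2\le2\langle z_t,\tilde x_t\rangle+(2B_x)^{1-\nu}\bar d_t^{\,1+\nu}. \tag{A.1}$$
Exchanging the order of summation gives $\sum_t2\langle z_t,\tilde x_t\rangle=\sum_t\langle q_t,d_t+r_t\rangle$. The claim now follows from $\|q_t\|\le G$ and Young's convolution inequality,
$$\sum_t\bar d_t^{\,1+\nu}\le\Big(\frac\gamma{1-\rho}\Big)^{1+\nu}\sum_t\|d_t\|^{1+\nu}.\qquad∎$$

**Proof of Lemma 4.4.** If $\eta=0$, omit all terms containing $\eta$. We compare (3.2) with an estimator that knows the costates. Define
$$\ell_s(a):=\tfrac12\|M_sa-\varphi_s\|^2+\eta\langle q_s,M_sa\rangle,\qquad F^*_t(a):=\tfrac{m^2}2\|a\|^2+\sum_{s<t}\ell_s(a),$$
and let $\alpha^*_t$ minimize $F^*_t$ over $\mathcal C$. Summing the inequalities $F^*_{t+1}(\alpha^*_{t+1})\ge F^*_t(\alpha^*_t)+\ell_t(\alpha^*_{t+1})$ gives
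$$\sum_t\ell_t(\alpha^*_{t+1})\le F^*_T(\alpha)\le\tfrac12m^2D^2+\sum_t\ell_t(\alpha). \tag{A.2}$$

Unrolling the sensitivity recursion gives $S_j=\sum_{s<j}\Phi_{j,s}M_s$, so
$$2S_j^{\mathsf T}z_j=\sum_{s<j}M_s^{\mathsf T}g_{j,s}. \tag{A.3}$$
It follows that, for $t<T$,
$$\nabla(F^*_{t+1}-F_t)(\hat\alpha_t)=\nabla\ell_t(\hat\alpha_t)+\eta\sum_{s<t}M_s^{\mathsf T}\sum_{j=t+1}^{T-1}g_{j,s}.$$
The inner sum has norm at most $G\rho^{t-s}$. The gradient $\nabla\ell_t(\hat\alpha_t)=M_t^{\mathsf T}(e_t+w_t+\eta q_t)$ has $A_{t+1}^{-1}$-norm at most $(R+\eta G)\sigma_t$. Proposition A.2 thus gives
$$\|\hat\alpha_t-\alpha^*_{t+1}\|_{A_{t+1}}\le(R+\eta G)\bar\sigma_t.$$
By convexity and Proposition A.1,
$$\sum_t\big(\ell_t(\hat\alpha_t)-\ell_t(\alpha^*_{t+1})\big)\le(R+\eta G)^2\sum_t\sigma_t\bar\sigma_t\le\frac{(R+\eta G)^2}{1-\rho}\Lambda_T.$$
Add (A.2), and observe that $\ell_t(\hat\alpha_t)-\ell_t(\alpha)=\frac12\|e_t\|^2+\langle w_t,e_t\rangle+\eta\langle q_t,e_t\rangle$. ∎

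**Proof of Theorem 4.5.** Here $d_t=e_t$. Lemmas 4.3 and 4.4 give, for every $T$,
$$\sum_t\big(\|x^a_t\|^2-\|x^c_t\|^2\big)\le4H(E_T+X_T),\qquad X_T:=-\sum_t\langle w_t,e_t\rangle-\frac14\sum_t\|e_t\|^2.$$
Since $e_t$ is $\mathcal F_t$-measurable, $\mathbb E\langle w_t,e_t\rangle=0$. This proves the first claim.

For the second claim we may assume $W>0$. By Hoeffding's lemma, $\exp(X_T/(2W^2))$ is a supermartingale with initial value one. Ville's inequality gives $\sup_TX_T\le2W^2\log(1/\delta)$ with probability at least $1-\delta$. ∎

## Appendix B: Omitted Proofs for Hölder Dynamics and Input Delay

As in BTS, we separate the prediction error from the drift
$$\Delta_t:=d_t-e_t=M_t(\hat\alpha_{t-k}-\hat\alpha_t).$$
The improvement comes from measuring the drift in the local norm and using cancellation in the noise.

**Lemma B.1.** *Under the hypotheses of Lemma 4.4, for $k\ge1$,*
$$\mathbb E\sum_t\|\Delta_t\|\le\frac12\mathbb E\sum_t\|e_t\|^2+\Big(\frac12+(R+W)\sqrt k+\frac{2\eta Gk}{1-\rho}\Big)\Lambda_T+4Rkp\log(1+4k^2).$$

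*Proof.* Fix $t$. Let $r:=\max\{t-k,0\}$ and $I_t:=\{r,\dots,t-1\}$. Since $\hat\alpha_0=0$, we have $\hat\alpha_{t-k}=\hat\alpha_r$, and so $\|\Delta_t\|\le\sigma_t\|\hat\alpha_t-\hat\alpha_r\|_{A_t}$. Define
$$K_t:=\sum_{s\in I_t}\sigma_s^2,\qquad U_t:=\eta G\sum_{s\in I_t}\bar\sigma_s,\qquad Z_t:=\Big\|\sum_{s\in I_t}M_s^{\mathsf T}w_s\Big\|_{A_t^{-1}}.$$
For $r\le j\le t$,
$$\nabla(F_j-F_r)(\hat\alpha_r)=\sum_{s=r}^{j-1}\Big(M_s^{\mathsf T}(M_s\tilde\alpha_r+w_s)+2\eta S_{s+1}^{\mathsf T}z_{s+1}\Big). \tag{B.1}$$
By (A.3), $\|2S_{s+1}^{\mathsf T}z_{s+1}\|_{A_j^{-1}}\le G\bar\sigma_s$ for $s<j$. Proposition A.2 and Cauchy–Schwarz then give
$$\|\hat\alpha_j-\hat\alpha_r\|_{A_j}\le R\sqrt{kK_t}+U_t. \tag{B.2}$$

*Case $K_t>1/k$.* Put $\kappa_s:=(\sigma_s^2-\frac1{2k^2})_+$ and $K'_t:=\sum_{s\in I_t}\kappa_s$. Then
$$K'_t\ge K_t-\frac1{2k}\ge\frac{K_t}2\ge\frac1{2k}.$$
Consequently,
$$\sigma_t\sqrt{kK_t}\le\tfrac12(k\sigma_t^2+K_t)\le\tfrac12(k\kappa_t+3K'_t).$$
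By (B.2), $\|\Delta_t\|\le\frac R2(k\kappa_t+3K'_t)+\sigma_tU_t$. Each index belongs to at most $k$ of the windows $I_t$. By Proposition A.1, the first term therefore sums to at most
$$2Rk\sum_t\kappa_t\le4Rkp\log(1+4k^2).$$

*Case $K_t\le1/k$.* For $s\in I_t$, inequality (B.2) gives
$$\|M_s\tilde\alpha_r\|\le\|e_s\|+\sigma_s\big(R\sqrt{kK_t}+U_t\big).$$
Insert this into (B.1) with $j=t$, and apply Proposition A.2 again:
$$\begin{aligned}\|\hat\alpha_t-\hat\alpha_r\|_{A_t}&\le\sum_{s\in I_t}\sigma_s\|e_s\|+K_t\big(R\sqrt{kK_t}+U_t\big)+Z_t+U_t\\&\le\Big(\frac1k\sum_{s\in I_t}\|e_s\|^2\Big)^{1/2}+R\sqrt{K_t}+Z_t+2U_t.\end{aligned}$$

To bound $Z_t$, let $P_j:=\sum_{s=r}^{j-1}M_s^{\mathsf T}w_s$. The quantities $P_j$, $M_j$ and $A_{j+1}$ are $\mathcal F_j$-measurable, so
$$\mathbb E\big[\|P_{j+1}\|^2_{A_{j+1}^{-1}}\mid\mathcal F_j\big]\le\|P_j\|^2_{A_j^{-1}}+W^2\sigma_j^2.$$
Hence $\mathbb EZ_t^2\le W^2\,\mathbb EK_t$, with no restriction to either case.

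All remaining terms are nonnegative, so we may sum them over every $t$. Since $\sum_tK_t\le k\Lambda_T$, Cauchy–Schwarz and Proposition A.1 give
$$\sum_t\sigma_t\Big(\frac1k\sum_{s\in I_t}\|e_s\|^2\Big)^{1/2}\le\frac{\Lambda_T}2+\frac12\sum_t\|e_t\|^2,$$
$$\mathbb E\sum_t\sigma_t\big(R\sqrt{K_t}+Z_t\big)\le(R+W)\sqrt k\,\Lambda_T,\qquad\sum_t\sigma_tU_t\le\frac{\eta Gk\Lambda_T}{1-\rho}.$$
Adding these bounds proves the lemma. ∎

**Proof of Theorem 4.7.** Write $P:=\sqrt{k+1}\,\Lambda_T+kp\log(k+1)$. Since $\eta\le(k+1)^{-1/2}$, we have $E_T\le C\Lambda_T$, and Lemma B.1 gives
$$\mathbb E\sum_t\|\Delta_t\|\le\frac12\mathbb E\sum_t\|e_t\|^2+CP. \tag{B.3}$$
This also holds for $k=0$, where $\Delta_t=0$.

Suppose that $\nu=0$. By (4.1),
$$\mathsf{Regret}(T)\le G\,\mathbb E\sum_t\|d_t\|\le G\,\mathbb E\sum_t\big(\|e_t\|+\|\Delta_t\|\big).$$
Lemma 4.4 gives $\mathbb E\sum_t\|e_t\|^2\le2E_T$, so $\mathbb E\sum_t\|e_t\|\le\sqrt{2TE_T}$. The claim follows from (B.3).

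Now suppose that $\nu>0$. Put $b:=\sqrt{\Lambda_T/T}$ and $C_1:=G+2H(2mD)^\nu$. We have
$$\|d_t\|^{1+\nu}\le2\|e_t\|^{1+\nu}+2(2mD)^\nu\|\Delta_t\|,\qquad\|e_t\|^{1+\nu}\le b^{1+\nu}+b^{\nu-1}\|e_t\|^2.$$
Lemma 4.3 and (B.3) then yield
$$\mathsf{Regret}(T)\le\mathbb E\sum_t\Big(\langle q_t,e_t\rangle+\big(2Hb^{\nu-1}+\tfrac12C_1\big)\|e_t\|^2\Big)+2HTb^{1+\nu}+CP.$$
The coefficient of $\|e_t\|^2$ is at most $1/(2\eta)$. By Lemma 4.4, the expectation is thus at most $E_T/\eta\le C(\Lambda_Tb^{\nu-1}+P)$. Finally,
$$\Lambda_Tb^{\nu-1}=Tb^{1+\nu}=T^{\frac{1-\nu}2}\Lambda_T^{\frac{1+\nu}2}.\qquad∎$$

## Appendix C: From Stability to Incremental Stability

We use a standard telescoping argument, the discrete form of Alekseev's variation of constants formula. Let $y^{[s]}$ be the trajectory of $f+w_t$ that receives the inputs $v_0,\dots,v_{s-1}$ and no later ones. The trajectories $y^{[s+1]}$ and $y^{[s]}$ differ by $v_s$ at time $s+1$, and afterwards they follow the same flow. Suppose that every $j$-step flow of $f+w_t$ is $\gamma'\rho'^{\,j}$-Lipschitz on a set containing these trajectories. Then
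$$\|y^{[t]}_t-y^{[0]}_t\|\le\gamma'\sum_{s<t}\rho'^{\,t-1-s}\|v_s\|. \tag{C.1}$$
If the Lipschitz bounds are global, the system is therefore $(\gamma',\rho',\gamma')$-E-$\delta$ISS.

**Proof of Theorem 4.9.** Let $\|v_t\|\le2mD$. By E-ISS, all the trajectories $y^{[s]}$ started at $x_0$ stay in the ball of radius $B_x$. This ball is convex, so by (C.1) it suffices to bound the Jacobian of the $j$-step flow on it.

The norm $|v|_*:=\sup_{t\ge0}\zeta^{-t}\|J^tv\|$ satisfies $\|v\|\le|v|_*\le C_0\|v\|$ and $|Jv|_*\le\zeta|v|_*$. Hence
$$\Big|\frac{\partial f}{\partial x}(y)v\Big|_*\le(\zeta+C_0L\|y\|)|v|_*\le\exp\big(\zeta-1+C_0L\|y\|\big)|v|_*.$$
Along a trajectory driven only by noise, with $\|y_0\|\le B_x$, E-ISS gives
$$\sum_{i<j}\|y_i\|\le\frac{\beta B_x+j\gamma W}{1-\rho}.$$
By the chain rule, the Jacobian of the $j$-step flow has Euclidean operator norm at most $\gamma'e^{-\kappa j}$. This proves (4.1), which is the only stability property used in Appendices A and B. ∎

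## Appendix D: Omitted Proofs for Lower Bounds

We write $x^{(i)}$ for coordinates and $\mathbf e_i$ for the standard basis vectors.

### D.1 The Online Newton Method

**Proof of Proposition 4.6.** Take $n=2$, $p=D=1$, $\alpha=-1$ and $x_0=\mathbf e_1$. Let
$$f(x)=x^{(1)}\mathbf e_2,\qquad B=\mathbf e_2,\qquad Y(x)=\sin(\pi x^{(1)}/2),$$
and let $w_t$ be i.i.d. uniform on $\{\pm1\}^2$. The map $f$ is linear and nilpotent, so Assumption 4.1 holds.

We have $x^{(1)}_t=\pm1$ and $x^{(2)}_{t+1}=x^{(1)}_t(1+\tilde\alpha_t)+w^{(2)}_t$. Hence $\mathsf{Regret}(T)\ge2\sum_{t\le T-2}\mathbb E\tilde\alpha_t$.

The variables $\omega_t:=x^{(1)}_tw^{(2)}_t$ are independent uniform signs, and the update reads
$$\tilde\alpha_{t+1}=\Pi_{[0,2]}\Big[\frac{(\lambda+t)\tilde\alpha_t-\omega_t}{\lambda+t+1}\Big].$$
The argument of the projection never exceeds $2$, so projecting cannot decrease it. By induction, $(\lambda+t)\tilde\alpha_t\ge(-\sum_{s<t}\omega_s)_+$. Khintchine's inequality gives $\mathbb E|\sum_{s<t}\omega_s|\ge\sqrt{t/3}$, and therefore
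$$\mathsf{Regret}(T)\ge\sum_{t\le T-2}\frac{\sqrt{t/3}}{\lambda+t}=\Omega(\sqrt T).\qquad∎$$

### D.2 A Prior on the Parameters

For Theorem 4.8, it suffices to bound the regret averaged over a prior. By conditioning on its random seed, we may take the controller to be deterministic. Set
$$\bar k:=\max\{k,1\},\qquad Q:=\Big\lfloor\frac{\log_2T}{12}\Big\rfloor,\qquad N:=\bar k\Big\lceil\frac{T}{\bar kpQ}\Big\rceil,\qquad\epsilon:=\frac1{40\sqrt N}.$$
Each of $p$, $\bar k$ and $8^Q$ is at most $T^{1/4}$. Hence $T/(pQ)\le N\le2T/(pQ)$, and for an absolute constant $c'>0$,
$$\epsilon^2\ge c'\,\frac{p\log T}{T}. \tag{D.1}$$

Draw independent uniform signs $\xi_{ij}$, for $1\le i\le p$ and $1\le j\le Q$, and set
$$\alpha^{(i)}:=p^{-1/2}\sum_{j=1}^Q4^{-j}\xi_{ij}.$$
Then $\|\alpha\|\le1$.

Cover the horizon by $pQ$ consecutive epochs of length $N$, indexed by $(i,j)$ in lexicographic order. The input is scalar, and during epoch $(i,j)$ we take
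$$Y(t):=\epsilon\sqrt p\,4^j\mathbf e_i^{\mathsf T}.$$
Then $\|Y(t)\|\le p\sqrt Q\,4^Q/(40\sqrt T)\le1$. After the last epoch, $Y(t)$ and the noise are zero.

In epoch $(i,j)$, we have $Y(t)\alpha=c_t+a_t$, where
$$c_t:=\epsilon\sum_{l<j}4^{j-l}\xi_{il},\qquad a_t:=\epsilon\sum_{l\ge j}4^{j-l}\xi_{il},\qquad\frac{2\epsilon}3\le\xi_{ij}a_t\le\frac{4\epsilon}3.$$
We write $v_t:=u_{t-k}-c_t$ and $\mu_t:=u_{t-k}-Y(t)\alpha=v_t-a_t$.

Now flip $\xi_{ij}$ while fixing the other signs. Up to the end of epoch $(i,j)$, this leaves every $c_s$ unchanged. It changes $a_s$ by an amount $h_s$, which equals $2\epsilon4^{l-j}$ in epoch $(i,l)$ for $l\le j$, and zero in all earlier epochs. Over these times,
$$\sum_sh_s^2\le\tfrac{64}{15}N\epsilon^2=\tfrac1{375}. \tag{D.2}$$

The Hellinger affinity of two laws is $\int\sqrt{dP\,dP'}=1-\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. We need three standard facts about it.

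1. Two $\pm1$ variables whose means lie in $[-\frac12,\frac12]$ and differ by $h$ have affinity at least $1-h^2/4$. This holds because the square root is $1$-Lipschitz on $[\frac14,1]$.
2. Let $\phi(w):=4\cos^2(2\pi w)\mathbf 1\{|w|\le\frac14\}$. Two translates of this density at distance $h$ have affinity at least $1-2\pi^2h^2$. This holds because $\sqrt\phi$ is absolutely continuous with $\|(\sqrt\phi)'\|_{L^2}^2=4\pi^2$.
3. Suppose that two laws of a finite sequence have conditional affinities at least $1-\delta_s$, given any common past, where the $\delta_s\ge0$ are deterministic and $\sum_s\delta_s\le\frac18$. Integrating backwards shows that the joint affinity is at least $\frac78$. The total variation distance is then at most $\sqrt{1-(7/8)^2}<\frac12$. Hence every test between the two laws has average error at least $\frac14$.

In both constructions below, the $y_t\in\{\pm1\}$ are independent given $\xi$, with means $a_t$. We may assume that $\mathbb E\mu_t^2<\infty$ at the times that enter the bounds, since otherwise the regret is infinite.

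### D.3 Proof of Theorem 4.8(a)

We build a system in which the controller pays a Bregman divergence between its previous centered input and the unknown $a_t$.

*The system.* Let $\psi(v):=|v|^{1+\nu}/(1+\nu)$ and $\psi'(v):=\operatorname{sgn}(v)|v|^\nu$, with $\psi'(0):=0$. Since $|\psi'(v)-\psi'(v')|\le2|v-v'|^\nu$, we have
$$\psi(v)\le\psi(v')+\psi'(v')(v-v')+2\psi(v-v'). \tag{D.3}$$

Fix a smooth, odd, $2$-periodic function $\chi$ with $|\chi|\le1$ and $\chi(v)=v$ on $[-\frac12,\frac12]$. Put $\theta(v):=\chi(v+1)$, so that $\theta(v\pm1)=\chi(v)$ and $\theta(0)=0$. With $c_0:=1/256$, define on $\mathbb R^5$
$$\Gamma(x):=c_0\Big[\chi(x^{(3)})-\psi\big(\theta(x^{(1)})\big)+2\psi\big(\theta(x^{(1)})-\theta(x^{(2)})\big)\Big],$$
$$f(x):=x^{(1)}\mathbf e_2+2\chi(x^{(4)})\sqrt{1+\Gamma(x)}\,\mathbf e_5,\qquad B(x):=\mathbf e_1+\psi'\big(\theta(x^{(1)})\big)\mathbf e_3.$$

We have $|\Gamma|\le6c_0$, $f(0)=0$ and $\|B\|\le2$. The map $f$ is $K$-Lipschitz for an absolute constant $K\ge1$. For $\nu>0$, the chain rule shows that its Jacobian is $\nu$-Hölder with an absolute constant.

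After three steps, the flow of $f+w_t$ no longer depends on its initial state. Its $j$-step flows are thus $4K^22^{-j}$-Lipschitz, and Assumption 4.1 follows from (C.1).

The noise is
$$w_t:=\big(a_t-y_t,\;0,\;w^{(3)}_t,\;w^{(4)}_t,\;0\big),$$
where $w^{(3)}_t$ has density $\phi$ and $w^{(4)}_t$ is uniform on $\{\pm\frac12\}$. These variables are drawn independently of everything else. Given $\xi$, the $w_t$ are independent and centered, with norm at most $3$.

*The regret.* Put $\bar v_t:=\theta(x^{(1)}_t)$, evaluated on the controlled trajectory. Then
$$x^{(1)}_{t+1}=v_t-y_t,\qquad x^{(2)}_{t+1}=x^{(1)}_t,\qquad x^{(3)}_{t+1}=\psi'(\bar v_t)\mu_t+w^{(3)}_t,\qquad\big(x^{(5)}_{t+2}\big)^2=1+\Gamma(x_{t+1}).$$
The first coordinate contributes $\mathbb E\mu_t^2$ to the regret at time $t+1$. The second and third make nonnegative contributions in expectation, and the fourth makes none. Therefore
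$$\mathsf{Regret}(T)\ge\sum_{t=0}^{T-3}\mathbb E\,\Xi_t,\qquad\Xi_t:=\mu_t^2+\Gamma(x^a_{t+1})-\Gamma(x^c_{t+1}).$$
For the comparator, with $a_{-1}:=0$,
$$\Gamma(x^c_{t+1})=c_0\big[w^{(3)}_t-\psi(a_t)+2\psi(a_t-a_{t-1})\big].$$

We claim that
$$\Xi_t\ge c_0\big[\psi(2\epsilon/3)\mathbf 1\{a_t\bar v_t\le0\}-2\psi(a_t-a_{t-1})\big]. \tag{D.4}$$
If $|\mu_t|>\frac14$, then $\Xi_t\ge\frac1{16}-12c_0\ge c_0$, which suffices. Otherwise, both $v_t$ and $x^{(3)}_{t+1}$ lie in $[-\frac12,\frac12]$, and (D.3) gives
$$\begin{aligned}\Gamma(x^a_{t+1})/c_0&=w^{(3)}_t+\psi'(\bar v_t)(v_t-a_t)-\psi(v_t)+2\psi(v_t-\bar v_t)\\&\ge w^{(3)}_t-\psi(\bar v_t)-\psi'(\bar v_t)(a_t-\bar v_t).\end{aligned}$$
Hence
$$\Xi_t/c_0+2\psi(a_t-a_{t-1})\ge\psi(a_t)-\psi(\bar v_t)-\psi'(\bar v_t)(a_t-\bar v_t).$$
The right side is nonnegative by convexity. When $a_t\bar v_t\le0$, it is at least $\psi(a_t)$, because $v\psi'(v)\ge\psi(v)$. This proves (D.4).

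*The testing bound.* Let $t$ lie in epoch $(i,j)$, and fix all signs other than $\xi_{ij}$. For $s<t$, given the past states, $x_{s+1}$ is a function of
$$\big(y_s,\;w^{(3)}_s-\psi'(\bar v_s)a_s,\;w^{(4)}_s\big),$$
and this function does not depend on $\xi_{ij}$. Since $|\psi'(\bar v_s)|\le1$, facts 1 and 2 show that the conditional affinity is at least $1-20h_s^2$.

By (D.2) and fact 3, every guess of $\xi_{ij}$ based on $x_0,\dots,x_t$ errs with probability at least $\frac14$. Applying this to the sign of $\bar v_t$ gives $\mathbb P(a_t\bar v_t\le0)\ge\frac14$.

Finally, $a_t\ne a_{t-1}$ at no more than $pQ\le\sqrt T$ times, and $\psi(a_t-a_{t-1})\le\psi(8\epsilon/3)\le16\psi(2\epsilon/3)$. Since $T\ge2^{17}$, the average regret is at least
$$c_0\psi(2\epsilon/3)\Big(\frac{T-2}4-32\sqrt T\Big)\ge\frac{c_0}8\,T\,\psi(2\epsilon/3).$$
The claim follows from (D.1). ∎

### D.4 Proof of Theorem 4.8(b)

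Here the first-order coefficient of the cost stays fixed for $k$ steps. It is correlated with the estimation error, but it is revealed too late for the controller to respond.

*The system.* Divide time into blocks $\{bk,\dots,bk+k-1\}$, for $b\ge0$. Each block lies within one epoch. For each block, draw $r_b\in\{\pm1\}$ with mean $\sqrt k\,a_{bk}$, independently of the other variables given $\xi$. Since $N\ge k$, this mean is at most $\frac1{30}$ in absolute value.

Let $\mathcal G_b$ be generated by $(y_s)_{s<bk}$, by $(r_{b'})_{b'<b}$, and by the signs $\xi_{ij}$ of all epochs preceding the one that contains block $b$. Define
$$\zeta_b:=\mathbb E[r_b\mid\mathcal G_b]-r_b,$$
where the expectation is taken under the prior. Let $\omega_1,\omega_2,\dots$ be uniform signs independent of everything else, and put $\omega_0:=0$. On $\mathbb R^3$, take
$$f(x):=x^{(1)}\mathbf e_3,\qquad B(x):=\sin(\pi x^{(2)}/2)\,\mathbf e_3,$$
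$$w_t:=\big(\omega_{t+1}\zeta_{\lfloor(t+1)/k\rfloor},\;\omega_{t+1},\;\omega_t(a_t-y_t)\big)\qquad(t\le T-2).$$
Later noise does not affect the regret, and we set it to zero.

The map $f$ is linear and nilpotent, so both assumptions hold for every $\nu$. For fixed $\xi$, the noise has norm at most $3$. It is a martingale difference sequence for $\mathcal F_t:=\sigma\big((r_b)_b,(y_s)_{s<t},(\omega_s)_{s\le t}\big)$.

*The regret.* For $1\le t\le T-2$ in block $b$,
$$x^{(3)}_{t+1}=\omega_t(\zeta_b+\mu_t+a_t-y_t)=\omega_t(\zeta_b+v_t-y_t).$$
The comparator obeys the same formula with $\mu_t=0$, and the other two coordinates agree. Since $\mathbb E[\mu_t(a_t-y_t)]=0$, the regret at time $t+1$ is
$$\mathbb E\mu_t^2+2\,\mathbb E[\zeta_b\mu_t].$$

The input $u_{t-k}$ depends only on states at times before $bk$. By induction, these states are measurable with respect to $\mathcal G_b\vee\sigma(\omega)$. The same is true of $c_t$, and hence of $v_t$. Therefore $\mathbb E[\zeta_bv_t]=0$. Using $\mathbb E[r_b\mid\xi,\mathcal G_b]=\sqrt k\,a_t$, we obtain
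$$\mathbb E[\zeta_b\mu_t]=-\mathbb E[\zeta_ba_t]=\sqrt k\;\mathbb E\big(a_t-\mathbb E[a_t\mid\mathcal G_b]\big)^2.$$

*The testing bound.* Let block $b$ lie in epoch $(i,j)$, and fix all signs other than $\xi_{ij}$. By fact 1, each $y_s$ loses at most $h_s^2/4$ of affinity, and each $r_{b'}$ loses at most $kh_{b'k}^2/4$. By (D.2), the total loss is at most $\frac12\sum_sh_s^2\le\frac18$.

By fact 3, the event $a_t\,\mathbb E[a_t\mid\mathcal G_b]\le0$ therefore has probability at least $\frac14$. Since $|a_t|\ge2\epsilon/3$, it follows that
$$\mathbb E\big(a_t-\mathbb E[a_t\mid\mathcal G_b]\big)^2\ge\epsilon^2/9.$$
The two trajectories agree at times $0$ and $1$. Summing over $1\le t\le T-2$, the average regret is at least $\frac29(T-2)\sqrt k\,\epsilon^2$. The claim follows from (D.1). ∎
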